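\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}[defi]{Remark}
\newtheorem{exa}[defi]{Example}
\theoremstyle{plain}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}

\newcommand{\pdl}{\texttt{PDL}\xspace}
\newcommand{\tpdl}{$\tau$\texttt{PDL}\xspace}
\newcommand{\atf}{\mathtt{AtF}}
\newcommand{\atp}{\mathtt{AtP}}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\issat}{\mathtt{isSat}}
\newcommand{\cpi}{\mathcal{C}_\imath}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\edge}[1]{\xrightarrow{\,#1\,}}
\newcommand{\step}[1]{\rightsquigarrow_{#1}}

\title{A Short Proof of the \textsc{ExpTime} Bound for Type PDL}
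\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Type \pdl (\tpdl) adds to Propositional Dynamic Logic processes specified by a
precondition and an effect, together with statements about the capabilities of
agents. Kritsimallis and Refanidis proved that its satisfiability problem, for
the relational semantics and without the backwards possibility operator, is in
\textsc{ExpTime}. We give a short, self-contained proof of this theorem. Boxes
and compound capability statements are represented by finite automata of a
single kind, and satisfiability is decided by a Pratt-style elimination tableau
with two deletion conditions. The algorithm is deterministic and takes time
$2^{O(n)}$ on formulas of length $n$.
\end{abstract}

\section{Introduction}

Fischer and Ladner \cite{FL} showed that satisfiability in Propositional Dynamic
Logic (\pdl) is \textsc{ExpTime}-hard, and Pratt supplied the matching upper
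bound. One of his procedures starts from all Hintikka sets and deletes those
whose requirements cannot be met \cite{Pratt79}; see \cite{KSS} for a modern
account. Other procedures grow an and-or graph from the input formula
\cite{Pratt80,GW,NS}. Harel and Sherman \cite{HS}, following a suggestion of
Pratt, showed that the proofs become simpler when programs are represented by
finite automata.

Hartonas \cite{H13,H14} introduced Type \pdl (\tpdl) as a logic of types of
actions. Its term $\varphi\Ra\psi$ stands for the processes that bring about
$\psi$ when started under $\varphi$, and its formula $\cpi A$ says that agent
$\imath$ is capable of $A$. He obtained a \textsc{NExpTime} upper bound by
filtration. Kritsimallis and Refanidis \cite{KR} lowered the bound to
\textsc{ExpTime} for the language without Hartonas's backwards possibility
operator. Throughout, \tpdl means that language, with the relational semantics
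used in \cite{KR}. Their proof, the only one we know of, analyses an on-the-fly
tableau with global caching. Much of it concerns the decomposition of
eventualities, the provisional statuses of nodes and the dependencies between
nodes.

We prove the same theorem, that a sound and complete deterministic algorithm
decides \tpdl satisfiability in exponential time, with a different algorithm. It
runs in time $2^{O(n)}$, where $n$ is the length of the input. The bound of
\cite{KR} is $2^{O(m^2)}$, for a weighted size $m$ with $n=O(m)$. Our subject is
the upper bound: we do not analyse the particular procedures of \cite{KR} or
their pruning of or-branches.

Three observations make the proof short. First, a compound statement $\cpi A$
says that no run of an automaton for $A$ arrives at an action of which the agent
is incapable. It can therefore be treated exactly like a box, and all
eventualities become questions of reachability. Second, the term
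$\Omega=\true\Ra\true$, through which every $\varphi\Ra\psi$ can be expressed,
needs to occur only on loops of the automata. The relation that it induces on
Hintikka sets is then automatically a preorder. Third, an incapability is
witnessed by one pair of states. As all Hintikka sets are present from the
start, we can search for such a pair among them, and we do not need the
exponentially many auxiliary formulas that describe it in \cite{KR}.

The elimination method is Pratt's, and the use of automata in it follows
\cite{HS}. From \cite{KR} we take the expression of $\varphi\Ra\psi$ through
$\Omega$ (their Corollary~2.5), the witnessing pair (their capability rule) and
the copying of states to keep atomic relations disjoint (their shadow states).
The equivalence of $\cpi A^*$ and $\forall A^*.\cpi A$ is due to Hartonas. No
result about \pdl or \tpdl is assumed in our proofs.

Section~\ref{sec:prelim} recalls the logic and constructs the automata.
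Section~\ref{sec:hintikka} defines Hintikka structures and turns them into
models. Section~\ref{sec:alg} states the algorithm, Section~\ref{sec:correct}
proves its soundness, completeness and time bound, and Section~\ref{sec:concl}
concludes.

\section{Type \pdl and Preliminaries}\label{sec:prelim}

\subsection{Syntax and Intuitive Semantics}

Let $p$ range over the set $\atf$ of atomic formulas, $a$ over the set $\atp$ of
atomic programs and $\imath$ over agent names. Formulas and programs are given
by
\[
\varphi ::= p \mid \neg\varphi \mid \forall A.\varphi \mid \cpi A,
\qquad
A ::= a \mid \varphi \mid \varphi\Ra\varphi \mid AA \mid A+A \mid A^*.
\]
Here $\forall A.\varphi$ is the box of \pdl, and a formula used as a program is
a test. Implication is $\forall\varphi.\psi$, which yields the other Boolean
connectives and a tautology $\true$. The \emph{length} of an expression is the
number of nodes of its syntax tree. Subformulas include those that occur inside
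programs.

The programs $a$ and $\varphi\Ra\psi$ are called \emph{basic}, and $B$ always
denotes a basic program. Let $\Sigma$ consist of the basic programs and the
tests. A program $A$ is a regular expression over $\Sigma$, and it denotes a
nonempty language $L(A)\subseteq\Sigma^*$. A formula is \emph{modal} if it has
the form $\forall A.\varphi$, or the form $\cpi A$ with $A$ not basic. Thus every
formula is atomic, a negation, a statement $\cpi B$, or modal.

\subsection{Standard Relational Semantics}

\begin{defi}\label{def:model}
A \emph{model} consists of a nonempty set $W$ of states, a set
$\sem{\varphi}\subseteq W$ for each formula, a relation $R_A\subseteq W\times W$
for each program, and a set $\imath(w)\subseteq W\times W$ for each agent and
state. They must satisfy the clauses of \pdl,
\begin{equation}\label{eq:pdl}
\begin{gathered}
\sem{\neg\varphi}=W\setminus\sem{\varphi},\qquad
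\sem{\forall A.\varphi}=\{w\mid w'\in\sem{\varphi}\text{ whenever }wR_Aw'\},\\
R_\varphi=\{(w,w)\mid w\in\sem{\varphi}\},\quad
R_{AA'}=R_AR_{A'},\quad R_{A+A'}=R_A\cup R_{A'},\quad R_{A^*}=(R_A)^*,
\end{gathered}
\end{equation}
the capability clauses
\begin{equation}\label{eq:cap}
\begin{gathered}
\sem{\cpi B}=\{w\mid R_B\subseteq\imath(w)\},\qquad \sem{\cpi\varphi}=W,\\
\sem{\cpi(A+A')}=\sem{\cpi A}\cap\sem{\cpi A'},\qquad
\sem{\cpi(AA')}=\sem{\cpi A}\cap\sem{\forall A.\cpi A'},
\end{gathered}
\end{equation}
and the following conditions, the last of which is called normality:
\begin{align}
\sem{\cpi A^*}&=\textstyle\bigcup\{\sem{\varphi}\mid
   \sem{\varphi}\subseteq\sem{\cpi A}\cap\sem{\forall A.\varphi}\},
   \label{eq:star}\\
R_{\varphi\Ra\psi}&=\textstyle\bigcup\{R_A\mid A\in\Sigma^+,\
   \sem{\varphi}\subseteq\sem{\forall A.\psi}\},\label{eq:type}\\
\imath(w)&=\textstyle\bigcup\{R_B\mid w\in\sem{\cpi B}\}.\label{eq:normal}
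\end{align}
We write $w\models\varphi$ for $w\in\sem{\varphi}$. A formula is
\emph{satisfiable} if it holds at some state of some model.
\end{defi}

This is Definition~2.2 of \cite{KR}; the inclusion
$\imath(w)\subseteq\bigcup_{A\in\Sigma^+}R_A$ required there follows from
\eqref{eq:normal}. Since $\varphi\Ra\psi$ itself belongs to $\Sigma$, equation
\eqref{eq:type} is a constraint on the interpretation rather than a recursive
definition \cite[Remark~3.5]{KR}.

\subsection{Preliminaries}

We first replace these constraints by a semantics defined by recursion.

\begin{defi}
A \emph{preordered model} consists of a nonempty set $W$, sets
$\sem{p}\subseteq W$, relations $R_a$ on $W$, a reflexive and transitive relation
$R_\Omega$ on $W$ that contains every $R_a$, and arbitrary sets
$\imath(w)\subseteq W\times W$. The other formulas and programs are interpreted
recursively by \eqref{eq:pdl}, \eqref{eq:cap} and
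\begin{align}
\sem{\cpi A^*}&=\sem{\forall A^*.\cpi A},\label{eq:star2}\\
R_{\varphi\Ra\psi}&=\{(w,w')\in R_\Omega\mid
   w\not\models\varphi\text{ or }w'\models\psi\}.\label{eq:type2}
\end{align}
\end{defi}

\begin{lem}\label{lem:preorder}
A formula is satisfiable iff it holds at some state of a preordered model.
\end{lem}
\begin{proof}
Consider any interpretation that satisfies \eqref{eq:pdl}, and put
$U=\bigcup_{A\in\Sigma^+}R_A$. This relation contains $R_\true$ and every $R_a$,
and it is transitive.

The right-hand sides of \eqref{eq:star} and \eqref{eq:star2} are equal. Indeed,
each member of the union is closed under $R_A$ and contained in $\sem{\cpi A}$,
so it is contained in $\sem{\forall A^*.\cpi A}$, and the latter set is itself a
member of the union.

The right-hand sides of \eqref{eq:type} and \eqref{eq:type2} are also equal, if
$U$ is put in place of $R_\Omega$. The first is clearly contained in the second.
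Conversely, let $wR_Aw'$ with $A\in\Sigma^+$. If $w\not\models\varphi$, then
$(w,w')\in R_{(\neg\varphi)A}$, and if $w'\models\psi$, then
$(w,w')\in R_{A\psi}$. Both relations are members of the union in
\eqref{eq:type}.

Hence every model is a preordered model, with $R_\Omega=U$ and the same
interpretation. In the other direction, a preordered model has $U=R_\Omega$,
because $R_\Omega$ is transitive, contains the relation of every letter of
$\Sigma$, and equals $R_{\true\Ra\true}$. So it satisfies \eqref{eq:star} and
\eqref{eq:type}. Now replace each $\imath(w)$ by the union of the relations $R_B$
that it contains. The new set contains the same relations $R_B$ as the old one,
so the interpretation is unchanged and \eqref{eq:normal} holds.
\end{proof}

Next we attach an automaton to each modal formula. The states of an automaton
will be called \emph{positions}.

\begin{defi}\label{def:aut}
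The \emph{automaton} of a modal formula $\theta$, of the form $\forall A.\chi$ or
$\cpi A$, is built in three steps.
\begin{enumerate}
\item Apply the usual construction of an automaton for $L(A)$. Start with one
edge, labelled $A$, from an initial position $q_\theta$ to a distinct final
position. Repeatedly replace an edge labelled with a sum by two parallel edges,
an edge labelled with a product by two consecutive edges through a new position,
and an edge labelled $A_1^*$ by two consecutive $\eps$-edges through a new
position with a loop labelled $A_1$. The result has labels in
$\Sigma\cup\{\eps\}$ and accepts $L(A)$, and the final position is reachable from
every position.

\item Attach formulas, called \emph{marks}, to positions. If
$\theta=\forall A.\chi$, mark the final position with $\chi$. If $\theta=\cpi A$,
then for every edge $q\edge{B}q'$ with a basic label, mark $q$ with $\cpi B$.

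\item Replace every edge $q\edge{\varphi\Ra\psi}q'$ by the two paths
\[
q\edge{\neg\varphi}r\edge{\eps}q',\qquad q\edge{\eps}r'\edge{\psi}q',
\]
where $r$ and $r'$ are new unmarked positions, each with a loop labelled by the
special symbol $\Omega$.
\end{enumerate}
\end{defi}

Every label is now $\eps$, a test, an atomic program or $\Omega$, and every
$\Omega$-edge is a loop. The tests and marks of the automaton are shorter than
$\theta$.

In a preordered model, let $R_\eps$ be the identity. A \emph{run} from
$(w_0,q_0)$ is a sequence $(w_0,q_0),\dotsc,(w_k,q_k)$, with $k\geq0$, such that
for each $j<k$ there is an edge $q_j\edge{x}q_{j+1}$ with $w_jR_xw_{j+1}$. The
run is \emph{refuting} if some mark of $q_k$ is false at $w_k$.

\begin{lem}\label{lem:run}
In a preordered model, a modal formula $\theta$ holds at $w$ iff there is no
refuting run from $(w,q_\theta)$.
\end{lem}
\begin{proof}
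Since $R_\Omega$ is a preorder, the two paths of step~3, with their loops,
realize the relation $R_{\neg\varphi}R_\Omega\cup R_\Omega R_\psi$. By
\eqref{eq:type2}, this is $R_{\varphi\Ra\psi}$. As the new positions are
unmarked, we may argue with the automaton as it stands after step~2. The claim
for $\forall A.\chi$ then follows from $R_A=\bigcup_{u\in L(A)}R_u$.

For capabilities, let $P(A)$ be the set of those prefixes of words of $L(A)$ that
end in a basic letter. As no program has an empty language,
\begin{gather*}
P(B)=\{B\},\qquad P(\varphi)=\emptyset,\qquad P(A+A')=P(A)\cup P(A'),\\
P(AA')=P(A)\cup L(A)P(A'),\qquad P(A^*)=L(A^*)P(A).
\end{gather*}
These five equations match the five clauses in \eqref{eq:cap} and
\eqref{eq:star2}, so induction on $A$ gives
\[
w\models\cpi A\quad\text{iff}\quad
w'\models\cpi B\text{ whenever }uB\in P(A)\text{ and }wR_uw'.
\]
Since the final position is reachable from every position, $uB\in P(A)$ iff $u$
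labels a path from $q_\theta$ to the source of a $B$-edge, that is, to a position
marked with $\cpi B$. The claim follows.
\end{proof}

From now on, fix an input formula $\xi$ of length $n$. Take disjoint automata for
its modal subformulas, and let $Q$ be the set of all their positions. Let $F$
consist of the subformulas of $\xi$ and the tests and marks of these automata. A
member of $F$ that is not a subformula of $\xi$ has the form $\neg\varphi$ or
$\cpi B$, where $\varphi$ or $B$ occurs in $\xi$. Hence $F$ is closed under
subformulas, and all its modal members are subformulas of $\xi$.

\section{Hintikka Structures}\label{sec:hintikka}

A Hintikka set describes a state by listing the formulas that hold there and the
positions from which no refuting run starts there.

\begin{defi}\label{def:hset}
A \emph{Hintikka set} is a set $s\subseteq F\cup Q$ such that:
\begin{enumerate}[label=(H\arabic*)]
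\item\label{H1} for $\neg\varphi\in F$, we have $\neg\varphi\in s$ iff
$\varphi\notin s$;
\item\label{H2} for modal $\theta\in F$, we have $\theta\in s$ iff
$q_\theta\in s$;
\item\label{H3} if $q\in s$, then $s$ contains the marks of $q$, and it contains
$q'$ for every edge $q\edge{x}q'$ such that $x$ is $\eps$ or a test that belongs
to $s$.
\end{enumerate}
For Hintikka sets $s,t$, formulas $\varphi,\psi\in F$ and
$x\in\atp\cup\{\Omega\}$, define
\begin{alignat*}{2}
&s\step{\eps}t &\quad&\text{iff}\quad s=t,\\
&s\step{\varphi}t &&\text{iff}\quad s=t\text{ and }\varphi\in s,\\
&s\step{x}t &&\text{iff}\quad q\in s\text{ implies }q'\in t,
   \text{ for every edge }q\edge{y}q'\text{ with }y\in\{x,\Omega\},\\
&s\step{\varphi\Ra\psi}t &&\text{iff}\quad s\step{\Omega}t
   \text{ and }(\varphi\notin s\text{ or }\psi\in t).
\end{alignat*}
\end{defi}

The relation $\step{\Omega}$ contains every $\step{a}$, and it is a preorder
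because all $\Omega$-edges are loops. By \ref{H3} and the definitions, every edge
$q\edge{x}q'$ has the following property:
\begin{equation}\label{eq:pres}
\text{if } q\in s\text{ and }s\step{x}t,\text{ then }q'\in t.
\end{equation}
Runs \emph{in} a set $S$ of Hintikka sets are defined as before, with members of
$S$ as states and $\step{x}$ in place of $R_x$. Such a run, ending in $(t,q)$, is
refuting if some mark of $q$ is not in $t$.

\begin{defi}\label{def:hstr}
A set $S$ of Hintikka sets \emph{supports} a Hintikka set $s$ if:
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} for every modal $\theta\in F\setminus s$, there is a refuting run
in $S$ from $(s,q_\theta)$;
\item\label{S2} for every $\cpi B\in F\setminus s$, there are $t,t'\in S$ with
$t\step{B}t'$ such that $t\step{\varphi\Ra\psi}t'$ fails for every statement
$\cpi(\varphi\Ra\psi)\in s$ about the same agent.
\end{enumerate}
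A \emph{Hintikka structure} is a nonempty set of Hintikka sets that supports each
of its members.
\end{defi}

Condition \ref{S2} ignores the statements $\cpi a\in s$. The model deals with
them by making the atomic relations pairwise disjoint.

\begin{defi}\label{def:MS}
Let $S$ be a Hintikka structure, and let $X$ consist of $\Omega$ and the atomic
programs of $\xi$. The preordered model $\mathcal{M}(S)$ has the set of states
$S\times X$, and
\begin{alignat*}{2}
&(s,x)\models p &\quad&\text{iff}\quad p\in s,\\
&(s,x)\,R_\Omega\,(t,y) &&\text{iff}\quad s\step{\Omega}t,\\
&(s,x)\,R_a\,(t,y) &&\text{iff}\quad s\step{a}t\text{ and }y=a.
\end{alignat*}
Its capability sets are
\begin{equation}\label{eq:iota}
\imath(s,x)=\bigcup_{\cpi a\in s}R_a\ \cup
\bigcup_{\cpi(\varphi\Ra\psi)\in s}
\bigl\{\bigl((t,y),(t',y')\bigr)\bigm| t\step{\varphi\Ra\psi}t'\bigr\}.
\end{equation}
\end{defi}

This is a preordered model, since $\step{\Omega}$ is a preorder that contains
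every $\step{a}$. Note that \eqref{eq:iota} refers only to membership in Hintikka
sets, and not to truth in $\mathcal{M}(S)$.

\begin{lem}\label{lem:truth}
Let $S$ be a Hintikka structure. For every $\theta\in F$ and every state $(s,x)$
of $\mathcal{M}(S)$, we have $(s,x)\models\theta$ iff $\theta\in s$.
\end{lem}
\begin{proof}
We use induction on the length of $\theta$. Atomic formulas are covered by the
definition and negations by \ref{H1}.

Let $\theta=\cpi B$. If $B$ is $\varphi\Ra\psi$, then by \eqref{eq:type2} and the
induction hypothesis for $\varphi$ and $\psi$, we have $(t,y)R_B(t',y')$ iff
$t\step{B}t'$. So, whether or not $B$ is atomic, $\theta\in s$ implies
$R_B\subseteq\imath(s,x)$. Suppose that $\theta\notin s$, and take $t,t'$ from
\ref{S2}. Put $y=B$ if $B$ is atomic and $y=\Omega$ otherwise. The pair
$((t,\Omega),(t',y))$ lies in $R_B$. It lies in $R_a$ only if $a=B$, so it is
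outside the first union in \eqref{eq:iota}. By \ref{S2}, it is outside the
second. Hence $(s,x)\not\models\theta$.

Let $\theta$ be modal. The induction hypothesis applies to the tests and marks of
its automaton. So for every label $z$ of that automaton, $(t,y)R_z(t',y')$ implies
$t\step{z}t'$. Conversely, if $t\step{z}t'$ with $t,t'\in S$, then for every $y$
we have $(t,y)R_z(t',y')$, where $y'=z$ if $z\in\atp$ and $y'=y$ otherwise. Runs
can therefore be projected and lifted, and there is a refuting run from
$((s,x),q_\theta)$ in $\mathcal{M}(S)$ iff there is one from $(s,q_\theta)$ in
$S$. If $\theta\notin s$, there is one by \ref{S1}. If $\theta\in s$, then by
\ref{H2} and \eqref{eq:pres} every pair $(t,q)$ on a run from $(s,q_\theta)$ has
$q\in t$, so by \ref{H3} no such run is refuting. Lemma~\ref{lem:run} completes
the proof.
\end{proof}

\section{The Tableau-based Satisfiability Algorithm}\label{sec:alg}

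\subsection{The Algorithm}

The tableau for $\xi$ is the graph whose nodes are the Hintikka sets and whose
edges are given by the relations of Definition~\ref{def:hset}. The procedure
$\issat(\xi)$ prunes it as follows.
\begin{enumerate}
\item Let $S$ be the set of all Hintikka sets, listed in a fixed order.
\item While some member of $S$ is not supported by $S$, delete the first such
member.
\item Return \texttt{true} iff some remaining member of $S$ contains $\xi$.
\end{enumerate}

\subsection{Examples}

\begin{exa}
Suppose that $s$ contains $\cpi(p\Ra p')$, $\cpi(\neg p\Ra p')$ and $\neg\cpi a$.
If $t\step{a}t'$, then $t\step{\Omega}t'$, and $t$ omits $p$ or $\neg p$. So
$t\step{p\Ra p'}t'$ or $t\step{\neg p\Ra p'}t'$. Thus \ref{S2} fails and $s$ is
deleted. Neither positive statement conflicts with $\neg\cpi a$ on its own, which
is why \ref{S2} asks for one pair that avoids all of them.
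\end{exa}

\begin{exa}
Let $\xi=\cpi a\land\neg\cpi b$, with distinct $a,b\in\atp$. No automaton edge is
labelled $a$, $b$ or $\Omega$, so $\step{a}$ and $\step{b}$ both relate all
Hintikka sets. The formula is satisfiable, but not in a model with $R_a=R_b$. The
second coordinate in Definition~\ref{def:MS} separates the two relations.
\end{exa}

\section{Correctness and Complexity}\label{sec:correct}

\subsection{Soundness}

\begin{thm}[Soundness]
If $\issat(\xi)$ returns \texttt{true}, then $\xi$ is satisfiable.
\end{thm}
\begin{proof}
The final set $S$ is a Hintikka structure, and some $s\in S$ contains $\xi$. By
Lemma~\ref{lem:truth}, $\xi$ holds at the state $(s,\Omega)$ of $\mathcal{M}(S)$.
By Lemma~\ref{lem:preorder}, it is satisfiable.
\end{proof}

\subsection{Completeness}

\begin{thm}[Completeness]
If $\xi$ is satisfiable, then $\issat(\xi)$ returns \texttt{true}.
\end{thm}
\begin{proof}
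By Lemma~\ref{lem:preorder}, $\xi$ holds at some state of a preordered model. For
each state $w$ of this model, put
\[
s_w=\{\theta\in F\mid w\models\theta\}\cup
    \{q\in Q\mid\text{there is no refuting run from }(w,q)\}.
\]
A refuting run remains refuting when a step is put in front of it. Hence, for
every edge $q\edge{x}q'$,
\begin{equation}\label{eq:prefix}
\text{if }q\in s_w\text{ and }wR_xw',\text{ then }q'\in s_{w'}.
\end{equation}
Each $s_w$ is a Hintikka set: \ref{H1} is clear, \ref{H2} is Lemma~\ref{lem:run},
and \ref{H3} follows from the runs with $k=0$ and from \eqref{eq:prefix}.

Next, $wR_xw'$ implies $s_w\step{x}s_{w'}$ for each of the relations of
Definition~\ref{def:hset}. For $\eps$ and tests this is immediate. For
$x\in\atp\cup\{\Omega\}$ it follows from \eqref{eq:prefix} and
$R_x\subseteq R_\Omega$. For $\varphi\Ra\psi$ it then follows from
\eqref{eq:type2}.

We claim that $T=\{s_w\mid w\in W\}$ supports each $s_w$. If a modal
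$\theta\in F$ is false at $w$, Lemma~\ref{lem:run} gives a refuting run from
$(w,q_\theta)$. Its image under $v\mapsto s_v$ is a refuting run in $T$, which
proves \ref{S1}. If $\cpi B\in F$ is false at $w$, choose
$(v,v')\in R_B\setminus\imath(w)$. Then $s_v\step{B}s_{v'}$. For every
$\cpi(\varphi\Ra\psi)\in s_w$ we have $R_{\varphi\Ra\psi}\subseteq\imath(w)$, so
$(v,v')\in R_\Omega\setminus R_{\varphi\Ra\psi}$. By \eqref{eq:type2},
$\varphi\in s_v$ and $\psi\notin s_{v'}$, which proves \ref{S2}.

The relations $\step{x}$ do not depend on $S$, so every set of Hintikka sets that
contains $T$ also supports each $s_w$. Consequently the algorithm never deletes a
member of $T$, and one of these members contains $\xi$.
\end{proof}

\subsection{Complexity}

\begin{thm}[Complexity]
On a formula $\xi$ of length $n$, the deterministic procedure $\issat$ runs in
time $2^{O(n)}$. Hence satisfiability for \tpdl, as defined in
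Section~\ref{sec:prelim}, is in \textsc{ExpTime}.
\end{thm}
\begin{proof}
In Definition~\ref{def:aut}, a test or a term $\varphi\Ra\psi$ counts as a single
letter. So each occurrence in $\xi$ of a letter or a regular operator contributes
to at most one automaton, that of the nearest $\forall$ or $\cpi$ above it. It
contributes a bounded number of positions, edges and marks. Thus
$|F|+|Q|=O(n)$, and the automata can be built in polynomial time.

Put $N=2^{|F|+|Q|}$. Each instance of \ref{H1}--\ref{H3} or of $s\step{x}t$ can
be checked in time polynomial in $n$. There are at most $N$ deletions, and so at
most $N(N+1)$ tests of support. For each $\theta$, condition \ref{S1} is a
reachability question in a graph with vertex set $S\times Q$. For each $\cpi B$,
condition \ref{S2} is checked by trying at most $N^2$ pairs. The total time is
polynomial in $N$ and $n$, which is $2^{O(n)}$.
\end{proof}

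\section{Conclusions and Further Work}\label{sec:concl}

Once compound capabilities are read as marked automata and $\Omega$ is confined
to loops, Pratt's elimination procedure decides \tpdl with one additional
deletion condition, \ref{S2}. The proof also shows that a satisfiable formula of
length $n$ has a model with $2^{O(n)}$ states.

Like Pratt's procedure, ours lists all Hintikka sets even on easy inputs, so an
on-the-fly method such as that of \cite{KR} remains the natural choice for an
implementation. Lemma~\ref{lem:truth} applies to every Hintikka structure,
however, so a search may stop as soon as the sets generated so far include a
Hintikka structure with a member containing $\xi$. As in \cite{KR}, the backwards
possibility operator is left for further work.

\end{document}
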